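# UTILITY EVALUATIONS AS INDEPENDENT LABELS: THE COST OF LEARNING DISTRIBUTIONAL VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a model to predict the value of unseen data is expensive, because an independent noisy label costs two utility evaluations. Li and Yu (2024a) proposed training without labels, reusing each evaluation for a whole coalition, but gave no bound on the evaluations required. We show that reuse can be converted into independence. For every bounded utility and data distribution, our algorithm SILS (**S**imulating **I**ndependent **L**abels by **S**huffling) outputs a dataset that is close in total variation to $N$ i.i.d. points with noisy labels of their distributional values. For the distributional Shapley value with coalitions of size up to $m$, it uses $O(N\log(m)/m)$ evaluations instead of $2N$. Every supervised learner therefore keeps its guarantees at this lower cost. We prove that the cost is optimal up to a constant for every choice of size weights, and we extend the simulation to all probabilistic values. Finally, for any hypothesis class satisfying a boundedness condition, the minimax number of evaluations for learning the centered distributional Shapley value is the local-entropy sample complexity of regression divided by $m$.

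## 1 INTRODUCTION

Data valuation scores a training point by its average marginal contribution to a utility $U$. Here $U(S)$ is the performance of a model trained on $S$, so each evaluation is a retraining. Throughout, $U$ is a measurable function on finite sets with $\|U\|_\infty\le1$. On a database $[n]$, a probabilistic value is

$$\phi_i=\sum_{S\subseteq[n]\setminus i}p^n_{|S|+1}\big(U(S\cup i)-U(S)\big),\qquad p^n_s\ge0,\quad\sum_{s=1}^n\tbinom{n-1}{s-1}p^n_s=1.\tag{1}$$

For a data distribution $\mathcal D$ and a probability vector $\mathbf w\in\mathbb R^m$, the distributional value (Ghorbani et al. 2020) of an arbitrary point $z$ is

$$\psi(z)=\sum_{s=1}^m w_s\,\mathbb E_{S\sim\mathcal D^{s-1}}\big[U(S\cup z)-U(S)\big],\tag{2}$$

where tuples are read as sets. Uniform $\mathbf w$ gives the distributional Shapley value.

One would like to learn $\psi$ once and then price new points without retraining. The supervised approach labels each point with a sampled marginal contribution and runs a regression (Ghorbani et al. 2020; Covert et al. 2024). All of supervised learning applies, but every label is paid for separately. The TrELS framework of Li and Yu (2024a) instead fits sums of predictions to coalition utilities, so one evaluation serves up to $m$ points. Their theorem identifies the minimizer of the expected loss on the database, and their evidence for unseen points is experimental. They also note that reuse correlates the estimates (their Appendix H).

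This leaves a basic question: *how much supervision is one utility evaluation worth?* Our contributions are as follows.

1. We simulate i.i.d. labelled data for any distributional value. The total variation error depends only on $N/m$, whatever the domain and the utility. See Algorithm 1 and Theorem 1.
2. We determine the optimal number of evaluations per label, up to a universal constant, for every $\mathbf w$. The lower bound allows adaptive algorithms. See Theorem 2.
3. We give the same simulation for all probabilistic values. For semi-values, one evaluation yields a number of independent labels proportional to the number of estimates it updates in the GELS estimator of Li and Yu. See Theorem 3.
4. We characterize the cost of learning centered distributional values class by class, under a flatness condition. See Theorem 4 and Corollary 2.

## 2 BACKGROUND

On a fixed database, sample reuse lowers the cost of approximating common probabilistic values from quadratic to nearly linear in $n$ (Wang and Jia 2023; Li and Yu 2024a,b). Li et al. (2026) reach $O(\frac n{\epsilon^2}\log\frac1\delta)$ evaluations in the 2-norm, Liu et al. (2026) optimize the leading variance term, and Lin et al. (2022) exploit sparsity. These results bound the errors of particular estimators. They do not describe the joint law of the reused information or cover unseen points.

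Amortized prediction was developed for feature attribution by Jethani et al. (2022). Covert et al. (2024) showed that unbiased noisy labels suffice, proved a rate for linear models trained by SGD, and used per-point Monte-Carlo labels for data valuation. Closed forms exist for special utilities (Kwon et al. 2021). We know of no earlier method that obtains many independent labels from one evaluation, and of no minimax bound for learning (2) over a general class.

The closest probabilistic result is that of Han and Niles-Weed (2024). They bound the $\chi^2$ divergence between a shuffle of independent, non-identical variables and an i.i.d. sample by a constant. Our variables are dependent within large blocks, and we need a vanishing distance. Like them, we use the decomposition of Hoeffding (1948). We combine it with Lindeberg's replacement method and Richardson extrapolation. Isolating the first-order part of a function by combining noise levels is familiar from proofs of Pisier's $K$-convexity bound, and Saunshi et al. (2023) used it to test datamodels.

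The upper bound in Theorem 4 follows the local-entropy method (Le Cam 1973; Birgé 1983; Yang and Barron 1999; Neykov 2023), with median-of-means comparisons (Lugosi and Mendelson 2019).

**Notation.** Put $u_s=\mathbb E_{S\sim\mathcal D^s}U(S)$ and $e_s(z)=\mathbb E_{S\sim\mathcal D^{s-1}}U(S\cup z)-u_s$. With $w_0=w_{m+1}=0$,

$$\psi=\bar\psi+\psi_0,\qquad\bar\psi=\sum_{s=1}^mw_se_s,\qquad\psi_0=\sum_{s=0}^m(w_s-w_{s+1})u_s.\tag{3}$$

The *centered value* $\bar\psi$ has mean zero and ranks points exactly as $\psi$ does. Define

$$\eta=\sum_{s=1}^m\frac{w_s}s,\qquad V=\sum_{s=0}^m|w_s-w_{s+1}|,\qquad A=\sum_{s=1}^m\frac{w_s}{\sqrt s}.$$

Let $P_f$ be the law of $(z,y)$, where $z\sim\mathcal D$, $y\in\{\pm1\}$ and $\mathbb E[y\mid z]=f(z)/12$. Scaling and randomly rounding one marginal contribution gives one draw from $P_\psi$. We write $\pi=P_0$ for the law with purely random labels, and $\|\cdot\|$ for the $L^2$ norm. The letters $c,C$ denote positive universal constants, and $\operatorname{sign}(0)=0$.

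## 3 MAIN RESULTS

We first construct the labels and show that their cost is optimal. We then treat fixed databases and, lastly, hypothesis classes. All proofs are in the appendices.

### 3.1 WHEN LABELS ARE DESIRED

**Definition 1.** A *probe of width $\ell$* is a randomized procedure that receives $x=((z_1,y_1),\dots,(z_\ell,y_\ell))\sim\pi^\ell$, evaluates $U$ once, and returns a score $R\in[-1,1]$. We require $\mathbb E[R\mid x]$ to be symmetric in the $\ell$ pairs. The *signal* of the probe is $g(z)=\mathbb E[y_1R\mid z_1=z]$.

For example, replace each negatively labelled point by a fresh draw from $\mathcal D$ and return the utility of the resulting set. At width $s$, this probe has signal $e_s/2$.

Negating all labels of a block with probability $(1-R)/2$ gives each label the conditional mean $g$. The labels are then dependent. Pooling many blocks does not cure this, since pairwise correlations of order $1/\ell$ already change the variance of a sum by a constant factor. Algorithm 1 mixes blocks of several lengths, some with the *wrong* sign. The correlations of orders $2,\dots,K$ cancel while the signal survives, and shuffling suppresses the higher orders.

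**Algorithm 1: SILS (Simulating Independent Labels by Shuffling)**

*Input:* probes indexed by $j$, with widths $\ell_j\le m$ and weights $\beta_j\ge0$ satisfying $\sum_j\beta_j\le2/3$; integers $N\ge1$ and $K\ge2$.

1. For $i\in[K]$, set $a_i=\prod_{l\in[K]\setminus i}(1-i^4/l^4)^{-1}$ and $k_{j,i}=1+i^4\lfloor(\ell_j-1)/K^4\rfloor$.
2. Start with an empty pool and perform $N$ independent rounds:
   - Choose $(j,i)$ with probability $\beta_j|a_i|/k_{j,i}$. With the remaining probability, skip the round.
   - Draw $x\sim\pi^{\ell_j}$ and obtain its score $R$ from probe $j$.
   - With probability $(1-\operatorname{sign}(a_i)R)/2$, negate all labels of $x$.
   - Add the first $k_{j,i}$ pairs of $x$ to the pool.
3. If the pool has more than $N$ pairs, empty it. Fill the pool to size $N$ with fresh draws from $\pi$.
4. Output the pool in uniformly random order.

**Proposition 1.** *Let $g_j$ be the signals and $f=12\sum_j\beta_jg_j$. Algorithm 1 makes at most $1.2K^4N\sum_j\beta_j/\ell_j$ evaluations in expectation. The total variation distance of its output from $P_f^N$ is at most*

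$$\Delta=4\Big(\frac{10m}N\Big)^{(K-1)/2}+2\exp\Big(-\frac N{700m}\Big).$$

Suitable probes now give our main theorem.

**Theorem 1.** *For every $\mathcal D$, $\mathbf w$ and $U$, Algorithm 1 simulates $P_\psi^N$ within total variation $\Delta$ using at most*

$$\tfrac13K^4(\eta+V^2)N$$

*non-adaptive evaluations in expectation. It simulates $P_{\bar\psi}^N$ within $\Delta$ using, in expectation, at most $\frac15K^4\eta N$ evaluations and $O(K^4N)$ draws from $\mathcal D$. In both cases, $\mathcal D$ is accessed only through samples.*

Already $K=2$ gives $\Delta=O(\sqrt{m/N})$. Any fixed power of $m/N$ costs only a constant factor more. Taking $K=O(\log\frac2\delta)$ gives $\Delta\le\delta$ once $N\ge Cm\log\frac2\delta$. Since processing cannot increase total variation, we obtain the following reduction.

**Corollary 1.** *Suppose a procedure succeeds with probability $1-\delta$ on $N$ i.i.d. examples from $P_\psi$, under any definition of success. Then it succeeds with probability at least $1-\delta-\Delta$ on the output of SILS.*

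The procedure may train a neural network, select a model on held-out examples, or build confidence intervals. Its error on unseen data is covered because the labels concern the population value (2). No new analysis of the procedure is needed.

The cost in Theorem 1 cannot be improved for any $\mathbf w$.

**Theorem 2.** *Let $\mathcal D$ be non-atomic and $N\ge Cm^2$. Consider an algorithm that knows $\mathcal D$ and $\mathbf w$ and evaluates $U$ adaptively on arbitrary finite sets. Suppose that, for every $U$, it makes at most $T$ evaluations in expectation and simulates $P_\psi^N$ within total variation $1/4$. Then $T\ge c(\eta+V^2)N$. For $P_{\bar\psi}^N$, the bound is $T\ge c\eta N$.*

Small coalitions can dominate $\eta$. Real-valued labels let us sample them less often and weight them more.

**Proposition 2.** *For every $T\ge1$ there are an integer $N$ and a law $P$ of $(z,y)$ with*

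$$z\sim\mathcal D,\qquad\mathbb E[y\mid z]=\bar\psi(z),\qquad\mathbb E[y^2\mid z]/N\le CA^2/T,$$

*such that $P^N$ can be simulated within total variation $C\sqrt{\log^3(2m)/T}$ using at most $7T$ evaluations in expectation.*

**Remark 1.** Measured by sample size over noise variance, an evaluation is thus worth order $1/A^2$ real labels. The table gives the orders of magnitude of labels per evaluation. Its second row shows that rankings can be $m$ times cheaper than values.

| Weights | Binary labels of $\psi$ | Binary labels of $\bar\psi$ | Real labels of $\bar\psi$ |
|---|---|---|---|
| uniform | $m/\log m$ | $m/\log m$ | $m$ |
| $w_m=1$ | $1$ | $m$ | $m$ |
| $w_s\propto s^{-1/2}$ | $\sqrt m$ | $\sqrt m$ | $m/\log^2m$ |

### 3.2 WHEN THE DATABASE IS FIXED

For the value (1), put $w_s=\binom{n-1}{s-1}p_s^n$ and $m=n$, and let $\mathcal D$ be uniform on $[n]$. Li and Yu (2024a) analyze GELS through $\tau(n)=\big(\sum_{s=1}^n\binom{n+1}sp_s^n\big)^2$. They show that one evaluation updates $2n/\sqrt{\tau(n)}$ estimates on average.

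**Theorem 3.** *For every probabilistic value, Algorithm 1 simulates $P_\phi^N$ within total variation $\Delta$ using at most $\frac13K^4\big(\sqrt{\tau(n)}/n+V^2\big)N$ evaluations in expectation. For semi-values, $V^2\le C\sqrt{\tau(n)}/n$.*

**Remark 2.** For semi-values, each reuse in GELS can therefore be counted as an independent observation, up to a constant factor. At any fixed total variation error, $n$ labelled points cost $O(1)$ evaluations for the Banzhaf value and $O(\log n)$ for the Shapley value.

### 3.3 WHEN A HYPOTHESIS CLASS IS GIVEN

A learner need not produce labels, so Theorem 2 does not by itself limit learning. We now bound all learners.

Let $\mathcal D$ be known and non-atomic. Every centered value satisfies $\|\bar\psi\|\le A$ (Appendix C), so let $\mathcal F$ be a nonempty class of mean-zero functions of norm at most $A$. Let $T^*(\mathcal F,\epsilon)$ be the least number of adaptive evaluations that suffices for the following task: whenever $\inf_{f\in\mathcal F}\|\bar\psi-f\|<\epsilon/8$, output $\hat f$ with $\|\hat f-\bar\psi\|\le\epsilon$ with probability at least $0.9$.

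Let $\mathcal M(r)$ be the largest size of a subset of $\mathcal F$ whose pairwise distances lie in $[r,66r]$, and set

$$\Lambda(\epsilon)=\sup_{r\ge\epsilon}\frac{\log\mathcal M(r)}{r^2},\qquad A_L=\sum_{s=2}^m\frac{w_s}{\max(L,\sqrt s)}.$$

The quantity $\Lambda$ is the classical local-entropy expression for the sample complexity of regression with unit noise. For $L\ge1$, call $\mathcal F$ *$L$-flat at scale $\epsilon$* if $\|g\|_\infty\le L\max(\|g\|,\epsilon)$ whenever $g$ is a member of $\mathcal F$ or a difference of two members.

**Theorem 4.** *For every such $\mathcal F$ and every $\epsilon>0$,*

$$T^*(\mathcal F,\epsilon)\le CA^2\Lambda(\epsilon/8).$$

*If $\mathcal F$ is $L$-flat at scale $\epsilon$, and both $\epsilon$ and $\sup_{f\in\mathcal F}\|f\|$ are at most $A_L/32$, then*

$$T^*(\mathcal F,\epsilon)\ge cA_L^2\Lambda(3\epsilon).$$

If $w_1=0$, then $A_L\ge A/L$, so the bounds match for bounded $L$. For uniform weights and $m\ge2$, they match up to $L=\sqrt m$, since $A\le2/\sqrt m$ and $A_{\sqrt m}\ge1/(2\sqrt m)$. A class bounded by $b$ is $\sqrt m$-flat at every scale $\epsilon\ge2b/\sqrt m$, which gives the following.

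**Corollary 2.** *Consider the distributional Shapley value with $m\ge2$. Let $\mathcal F$ be any class of mean-zero functions with $\|f\|\le1/(64\sqrt m)$ and $\|f\|_\infty\le b$. For $2b/\sqrt m\le\epsilon\le1/(64\sqrt m)$,*

$$c\,\frac{\Lambda(3\epsilon)}m\le T^*(\mathcal F,\epsilon)\le C\,\frac{\Lambda(\epsilon/8)}m.$$

**Remark 3.** The radius here is within a constant of the largest possible norm of $\bar\psi$. If $\mathcal F$ lies in a $d$-dimensional space, a volume bound gives $\log\mathcal M(r)=O(d)$. Error $\gamma/\sqrt m$ then costs $O(d/\gamma^2)$ evaluations, regardless of $m$ and of how many points are later valued.

## 4 CONCLUSION

Reused utility evaluations can stand in for independent labels in every supervised procedure. The optimal price of a binary label is of order $\eta+V^2$ evaluations, or $\eta$ for the centered value.

The results concern bounded utilities in the worst case. For a very stable utility, a marginal contribution may be much less noisy than a binary label, and the advantage of SILS shrinks accordingly. We have not optimized constants or run experiments. We leave open the optimal simulation cost for $N\ll m^2$ and the learning cost of classes that are not flat.

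## A PROOFS FOR THE PROPOSED ALGORITHM

**Lemma 1.** *In Algorithm 1, $\ell_j/K^4\le k_{j,i}\le\ell_j$ and $\sum_i|a_i|\le1.2$. Moreover,*

$$\sum_{i=1}^K\frac{a_i}{k_{j,i}}\binom{k_{j,i}}r=\mathbb 1_{r=1}\qquad\text{for }1\le r\le K.\tag{4}$$

*Proof.* Let $b=\lfloor(\ell_j-1)/K^4\rfloor$. The bounds on $k_{j,i}$ follow from $1+b=\lceil\ell_j/K^4\rceil$ and $1+K^4b\le\ell_j$.

The $a_i$ are the Lagrange weights that evaluate a polynomial of degree below $K$ at $0$ from its values at $1^4,\dots,K^4$. The function $q(k)=\binom kr/k=\binom{k-1}{r-1}/r$ is a polynomial of degree $r-1$ with $q(1)=\mathbb 1_{r=1}$. Applying the weights to $x\mapsto q(1+bx)$ gives (4).

Finally, let

$$F(x)=\prod_{l\ge1}\Big(1-\frac{x^4}{l^4}\Big)=\frac{\sin(\pi x)\sinh(\pi x)}{(\pi x)^2},$$

where in this proof $\pi$ is the usual constant. The factors $|1-i^4/l^4|^{-1}$ with $l>K$ exceed one, so

$$|a_i|\le\frac4{i|F'(i)|}=\frac{4\pi i}{\sinh(\pi i)}.$$

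Summing gives $\sum_i|a_i|\le8\pi e^{-\pi}(1-e^{-\pi})^{-2}(1-e^{-2\pi})^{-1}<1.2$. ∎

**Proof of Proposition 1.** By Lemma 1, $\sum_{j,i}\beta_j|a_i|\le0.8$. Hence the rounds are well defined, and each adds at most $0.8$ pairs in expectation. The evaluation bound follows from $k_{j,i}\ge\ell_j/K^4$. We may assume $N\ge10m$, since otherwise $\Delta>1$.

*Step 1: the law of a block.* Fix a probe of width $\ell$ and signal $g$. Let $\bar R(x)=\mathbb E[R\mid x]$, and let $x^-$ be $x$ with all labels negated. After the negation step with $\sigma=\operatorname{sign}(a_i)$, the density of the block relative to $\pi^\ell$ is

$$\frac{1+\sigma\bar R(x)}2+\frac{1-\sigma\bar R(x^-)}2=1+\sigma h(x),\qquad h(x)=\frac{\bar R(x)-\bar R(x^-)}2.$$

The function $h$ is symmetric, has mean zero, and satisfies $|h|\le1$. Its Hoeffding decomposition is

$$h(x)=\sum_{\emptyset\ne I\subseteq[\ell]}h^{(|I|)}(x_I),$$

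where each $h^{(r)}$ is symmetric and integrates to zero in each argument. The summands are orthogonal, so $\sum_r\binom\ell r\|h^{(r)}\|^2\le1$. Also $h^{(1)}(z,y)=yg(z)$.

Keep the first $k$ pairs, pad with draws from $\pi$ to a length $M\ge m$, and shuffle. Discarding pairs removes the terms with $I\not\subseteq[k]$. A given set of $r$ positions is occupied by kept pairs with probability $\binom kr/\binom Mr$. The resulting density relative to $\pi^M$ is therefore

$$1+\sigma\sum_{r=1}^{\ell}\binom krH_r,\qquad H_r=\binom Mr^{-1}\sum_{I\subseteq[M],\,|I|=r}h^{(r)}(x_I).$$

By orthogonality and $\binom kr/\binom Mr\le(k/M)^r$,

$$\Big\|\sum_{r>K}\binom krH_r\Big\|^2=\sum_{K<r\le k}\frac{\binom kr^2}{\binom Mr}\|h^{(r)}\|^2\le\Big(\frac kM\Big)^{K+1}.\tag{5}$$

*Step 2: replacing one round.* Define an *ideal round* as follows. With probability $\beta_j$, it adds a single pair of density $1+yg_j(z)$ relative to $\pi$. With the remaining probability, it adds nothing.

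After padding to length $M$ and shuffling, an ideal round has density $1+\sum_j\beta_jH_{j,1}$. A real round has density

$$1+\sum_{j,i}\frac{\beta_ja_i}{k_{j,i}}\sum_r\binom{k_{j,i}}rH_{j,r}.$$

By (4), the two densities agree in all orders up to $K$. For $M\ge N/10$, (5) bounds their total variation distance by

$$\frac12\sum_{j,i}\frac{\beta_j|a_i|}{k_{j,i}}\Big(\frac{k_{j,i}}M\Big)^{(K+1)/2}\le\frac4N\Big(\frac{10m}N\Big)^{(K-1)/2}=:\zeta.\tag{6}$$

*Step 3: replacing all rounds.* Generate $N$ real and $N$ ideal rounds independently. Let $O_t$ be the output built from real rounds $1,\dots,t$ and ideal rounds $t+1,\dots,N$. Then $O_N$ is the actual output. In $O_0$, padding supplies one draw from $\pi$ for each empty round, so $O_0\sim P_f^N$ exactly.

Define two events:

- $\mathcal E_t$: for every $v\le t$, real rounds $1,\dots,v$ add at most $0.8v+N/20$ pairs.
- $\mathcal E'_t$: for every $v\ge t$, ideal rounds $v+1,\dots,N$ add at most $0.8(N-v)+N/20$ pairs.

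The event $\mathcal E_{t-1}\cap\mathcal E'_t$ does not involve round $t$. On it, the other rounds leave $M\ge N/10\ge m$ free positions. Shuffling the contents of these positions before the final shuffle does not change the output law. We can thus condition on the other rounds and apply (6). For any measurable set $B$,

$$\begin{aligned}\Pr(O_t\in B,\mathcal E_t,\mathcal E'_t)&\le\Pr(O_t\in B,\mathcal E_{t-1},\mathcal E'_t)\\&\le\Pr(O_{t-1}\in B,\mathcal E_{t-1},\mathcal E'_t)+\zeta\\&\le\Pr(O_{t-1}\in B,\mathcal E_{t-1},\mathcal E'_{t-1})+\Pr(\mathcal E'_t\setminus\mathcal E'_{t-1})+\zeta.\end{aligned}$$

The events $\mathcal E'_t$ increase to the sure event $\mathcal E'_N$. Summing over $t$ gives

$$\Pr(O_N\in B)\le\Pr(O_0\in B)+N\zeta+\Pr(\text{not }\mathcal E_N)+\Pr(\text{not }\mathcal E'_0).$$

The size of a round lies in $[0,m]$, with mean at most $0.8$ and variance at most $0.8m$. The maximal form of Bernstein's inequality bounds each of the last two terms by

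$$\exp\Big(-\frac{(N/20)^2}{2(0.8mN+mN/60)}\Big)\le e^{-N/(700m)}.\qquad∎$$

**Proof of Theorem 1.** For each $s\in[m]$, use the probe of width $s$ described after Definition 1. Given $z_1=z$, its mean score is $u_s+e_s(z)$ if $y_1=1$ and $u_s$ otherwise. Its signal is therefore $e_s/2$.

With $\beta_s=w_s/6$, Proposition 1 gives the claim for $\bar\psi$. A call to probe $s$ draws at most $2s$ points, and padding draws at most $N$. This proves the bound on draws from $\mathcal D$.

For $\psi$ we add one probe. Note that $0<V\le2$. Draw $s\in\{0,\dots,m\}$ with probability $|w_s-w_{s+1}|/V$, draw $S\sim\mathcal D^s$, and put $X=\operatorname{sign}(w_s-w_{s+1})U(S)$. By (3), $\mathbb EX=\psi_0/V$.

The new probe has width $\ell_0=\lfloor\min(m,4/V^2)\rfloor$ and returns $X\operatorname{sign}(y_1+\dots+y_{\ell_0})$. Its signal is $\mu_{\ell_0}\psi_0/V$, where

$$\mu_\ell=\mathbb E\Big[y_1\operatorname{sign}\Big(\sum_{l\le\ell}y_l\Big)\Big]=\frac1\ell\,\mathbb E\Big|\sum_{l\le\ell}y_l\Big|\ge\frac1{\sqrt{3\ell}}.\tag{7}$$

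The inequality follows from $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$.

Give this probe the weight $\beta_0=V/(12\mu_{\ell_0})\le1/3$, so that it contributes $\psi_0$ to $f$. Since $\ell_0\ge\frac12\min(m,4/V^2)$,

$$\frac{\beta_0}{\ell_0}\le\frac{\sqrt6}{12}\max\Big(\frac V{\sqrt m},\frac{V^2}2\Big)\le\frac{V^2+1/m}9.\tag{8}$$

As $\eta\ge1/m$, we obtain $\sum_j\beta_j/\ell_j\le\frac5{18}(\eta+V^2)$. Proposition 1 completes the proof. ∎

**Proof of Proposition 2.** Group the sizes into ranges $[2^j,2^{j+1})$, and keep the $J$ groups of positive total weight $W_j$. Then $\bar\psi=\sum_jW_j\bar\psi^{(j)}$, where $\bar\psi^{(j)}$ uses the normalized weights of group $j$. Put

$$\alpha_j=W_j2^{-j/2},\qquad\alpha=\sum_j\alpha_j\le\sqrt2A,\qquad t_j=\frac12\Big(\frac{\alpha_j}\alpha+\frac1J\Big),$$

$$\lambda=\sum_jt_j2^j,\qquad q_j=\frac{t_j2^j}\lambda,\qquad N=\lceil T\lambda\rceil.$$

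Assign the $N$ positions to groups independently according to $\mathbf q$. Fill the $N_j$ positions of group $j$ using Theorem 1 for $\bar\psi^{(j)}$ with $K=2$. Multiply their labels by $12W_j/q_j$.

If each simulation were exact, the output would be i.i.d. with conditional mean $\bar\psi$ and

$$\mathbb E[y^2\mid z]=144\lambda\sum_j\alpha_j^2/t_j\le576\lambda A^2\le576NA^2/T.$$

The expected cost is at most $\frac{16}5\sum_jNq_j2^{-j}=\frac{16}5N/\lambda\le7T$. Given $N_j$, the error in group $j$ is at most $C\sqrt{2^j/(N_j+1)}$. Since $\mathbb E(N_j+1)^{-1}\le1/(Nq_j)$, the total error is at most $C\sum_j(Tt_j)^{-1/2}\le C\sqrt{2J^3/T}$. ∎

**Proof of Theorem 3.** In this proof, $u_s$ is the mean of $U(S)$ over subsets of size $s$, and $e_s(i)=\mathbb E[U(S)\mid|S|=s,\ i\in S]-u_s$. For $s<n$, conditioning on $i\notin S$ instead gives the mean $u_s-\frac s{n-s}e_s(i)$. Substituting in (1),

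$$\phi_i=\sum_{s=1}^{n-1}\gamma_s\,s\,e_s(i)+\sum_{s=0}^n(w_s-w_{s+1})u_s,\qquad\gamma_s=\frac{w_s}s+\frac{w_{s+1}}{n-s}.$$

Probe $s$ has width $\ell_s=\min(s,n-s)$. It chooses a uniform set $S'$ of size $\ell_s$ containing all positively labelled points. It returns $U(S')$ if $s\le n/2$, and $-U([n]\setminus S')$ otherwise.

Given $z_1=i$ and $y_1=1$, symmetry makes $S'$ uniform among the sets of size $\ell_s$ containing $i$. Given $z_1=i$ and $y_1=-1$, it is uniform among all sets of that size. In both ranges of $s$, the signal is thus $se_s/(2\ell_s)$.

Take $\beta_s=\gamma_s\ell_s/6$. These weights sum to at most $1/3$. For the constant term, add the last probe from the proof of Theorem 1, with uniform subsets of size $s$ in place of $\mathcal D^s$. We have

$$\max\Big(\frac1n,\sum_s\gamma_s\Big)\le\sum_{s=1}^nw_s\Big(\frac1s+\frac1{n-s+1}\Big)=\frac{\sqrt{\tau(n)}}n.\tag{9}$$

The first claim follows from (8), (9) and Proposition 1.

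For a semi-value, $w_s=\int\Pr(\mathrm{Bin}(n-1,t)=s-1)\,d\mu(t)$ for a probability measure $\mu$. This binomial law is unimodal, with largest mass at most $C(1+nt(1-t))^{-1/2}$. Hence

$$V^2\le C\int\frac{d\mu(t)}{1+nt(1-t)}.$$

By Jensen's inequality, the right side of (9) is at least $\int\big(\frac1{1+nt}+\frac1{1+n(1-t)}\big)d\mu(t)$. This is at least half of the displayed integral, which proves the second claim. ∎

## B PROOF OF THE LOWER BOUND FOR LABELS

Given a finite partition of the domain into cells, the *type* of a finite set lists its number of points in each cell. If all cells have measure at most $\delta$, each type of size $s\ge1$ has probability at most $s!\,\delta^s$.

Now assign independent random signs to the types. Their probability-weighted average at size $s$ has variance at most $s!\,\delta^s$, which tends to zero with $\delta$. We refer to this fact as *type averaging*.

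**Proof of Theorem 2.** Partition the domain into $Q$ cells of equal measure. We take $Q$ large, with $m$ and $N$ fixed.

*Part 1: $T\ge c\eta N$, for both $\psi$ and $\bar\psi$.* Let $J=\lfloor\log_2m\rfloor+1$. For $0\le j<J$, let $\theta_j$ be constant on cells, with independent uniform signs for all cells and all $j$. A set has *level $j$* if $2^j\le|S|<2^{j+1}$ and $|S|\le m$. On such sets put

$$U(S)=\operatorname{sign}\Big(\sum_{z\in S}\theta_j(z)\Big),$$

and put $U=0$ elsewhere. Let $\Theta=\sum_j2^{-j/2}\theta_j$, so $|\Theta|<4$. For an output $(z_i,y_i)_{i\le N}$, let $W=\sum_iy_i\Theta(z_i)$. Let $\mathcal E$ be the event that the $z_i$ lie in distinct cells.

As $Q\to\infty$, the law of $(\theta_j(z))_j$ under $\mathcal D$ tends in probability to the uniform law on $\{\pm1\}^J$. Both $\langle\psi,\Theta\rangle$ and $\langle\bar\psi,\Theta\rangle$ are polynomials in this law. At the uniform law, $u_s=0$ and $e_s=\mu_s\theta_{\lfloor\log_2s\rfloor}$. By (7), both inner products tend to

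$$\sum_sw_s\mu_s2^{-\lfloor\log_2s\rfloor/2}\ge\eta/\sqrt3.$$

Thus, with probability tending to one over the signs, an exact i.i.d. sample gives $W$ mean at least $N\eta/24$ and variance at most $16N$. We have $N\eta^2\ge N/m^2\ge C$. For large $C$ and $Q$, Chebyshev's inequality gives $\mathcal E\cap\{W\ge N\eta/48\}$ probability at least $3/4$. For the algorithm, this probability is at least $1/2$, so

$$\mathbb E[W^+\mathbb 1_{\mathcal E}]\ge N\eta/96.\tag{10}$$

We now bound the same expectation from above. Call a cell *touched at level $j$* if it meets a queried set of level $j$. Split $\sum_iy_i\theta_j(z_i)=X_j+X'_j$, where $X_j$ collects the outputs in such cells.

Condition on the algorithm's randomness and all answers. The output is then fixed, and the untouched signs remain independent and uniform. Therefore

$$\mathbb E\Big[\Big(\sum_j2^{-j/2}X'_j\Big)^2\mathbb 1_{\mathcal E}\Big]\le2N.\tag{11}$$

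To bound $X_j$, fix the algorithm's randomness and all $\theta_{j'}$ with $j'\ne j$. The algorithm becomes a ternary decision tree in its level-$j$ queries. Let $T_j$ count those queries, and put $\kappa=2^{(j+1)/2}$.

Consider a leaf $v$ of depth $t_v$ whose output satisfies $\mathcal E$. At this leaf, $X_j$ equals a fixed signed sum $Y_v$ of at most $t_v\kappa^2$ distinct signs of $\theta_j$. Without conditioning on reaching $v$,

$$\mathbb E\exp(Y_v/\kappa-2t_v)\le e^{-3t_v/2}\le3^{-t_v}.$$

Kraft's inequality gives $\sum_v3^{-t_v}\le1$. Since $x^+\le e^x$,

$$(X_j/\kappa-2T_j)^+\mathbb 1_{\mathcal E}\le\sum_v\exp(Y_v/\kappa-2t_v).$$

It follows that $\mathbb E[X_j^+\mathbb 1_{\mathcal E}]\le\kappa(2\mathbb ET_j+1)$. Combining this with (10) and (11),

$$N\eta/96\le\sqrt2\,(2T+J)+\sqrt{2N}.$$

Finally, $J\le m\le\sqrt N$ and $N\eta\ge\sqrt{CN}$. For large $C$ this gives $T\ge c\eta N$.

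*Part 2: $T\ge cV^2N$ for $\psi$.* By Part 1 we may assume $V^2\ge\eta\ge1/m$. Let $\gamma=200/(V\sqrt N)$, which is at most $1/2$ for large $C$.

Choose a uniform sign $\sigma$. For each type of size $s\in[m]$, let $U$ be an independent sign with mean $\sigma\gamma\operatorname{sign}(w_s-w_{s+1})$. Put $U=0$ on other sizes. By type averaging, $\psi_0\to\sigma\gamma(V-w_1)$ in probability. Moreover, $V-w_1\ge V/2$, because $\sum_{s\ge1}|w_s-w_{s+1}|\ge w_1$.

The average of $N$ exact labels has mean $\psi_0/12$ and variance at most $1/N$. For large $Q$, its sign equals $\sigma$ with probability at least $0.95$. The algorithm's labels therefore reveal $\sigma$ with probability at least $2/3$. By Pinsker's inequality, the KL divergence between its transcripts under $\sigma=1$ and $\sigma=-1$ is at least $2/9$.

A query of a new type contributes at most $4\gamma^2/(1-\gamma^2)\le6\gamma^2$ to this divergence, and other queries contribute nothing. The chain rule gives $6\gamma^2T\ge2/9$, that is, $T\ge cV^2N$. ∎

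## C PROOFS FOR HYPOTHESIS CLASSES

**Proof of the upper bound in Theorem 4.** Draw $s$ with probability $w_s/(A\sqrt s)$, and then draw $S=(z_1,\dots,z_s)\sim\mathcal D^s$. For a mean-zero function $g$, put

$$\xi(g)=\frac A{\sqrt s}\,U(S)\sum_{l=1}^sg(z_l).$$

Then $\mathbb E\xi(g)=\langle\bar\psi,g\rangle$ and $\mathbb E\xi(g)^2\le A^2\|g\|^2$. In particular, $\|\bar\psi\|\le A$.

For $\|g\|=1$, take the median of $b$ means, each over $\lceil4A^2/r^2\rceil$ copies of $\xi(g)$. By Chebyshev's and Hoeffding's inequalities, it is within $r$ of $\langle\bar\psi,g\rangle$ except with probability $e^{-b/8}$. All such estimates below use initial segments of one common list of evaluations.

Assume $\Lambda(\epsilon/8)<\infty$, and fix $f^*\in\mathcal F$ with $\|f^*-\bar\psi\|<\epsilon/8$. Let $r_k=2^k\epsilon/8$, and fix a maximal $r_k$-separated subset $\mathcal N_k$ of $\mathcal F$. Start at an index $k\ge0$ with $16r_k\ge2A$ and any $f_k\in\mathcal F$. For decreasing $k$, down to $0$, do the following.

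1. Let $\mathcal C_k$ consist of the points of $\mathcal N_k$ within $17r_k$ of $f_k$.
2. For each normalized difference $g$ of two distinct points of $\mathcal C_k$, compute an estimate $\hat\xi(g)$ with target accuracy $r_k$.
3. Let $f_{k-1}$ minimize $\max_g|\langle p,g\rangle-\hat\xi(g)|$ over $p\in\mathcal C_k$. If $\mathcal C_k$ is a single point, take that point.

Suppose $\|f_k-f^*\|\le16r_k$ and the estimates are accurate. Then $\mathcal C_k$ contains a point $p^*$ within $r_k$ of $f^*$, and its objective in step 3 is at most $3r_k$. Testing in the direction $f_{k-1}-p^*$ gives $\|f_{k-1}-p^*\|\le6r_k$. Hence

$$\|f_{k-1}-f^*\|\le7r_k\le16r_{k-1}.$$

By induction, the output satisfies $\|f_{-1}-\bar\psi\|\le8r_0=\epsilon$.

Along this induction, $\mathcal C_k$ lies in the *deterministic* set of points of $\mathcal N_k$ within $33r_k$ of $f^*$. That set has at most $\mathcal M(r_k)$ points, so a union bound over its pairs suffices.

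Only scales with $\mathcal M(r_k)\ge2$ require estimates, and these have $r_k\le2A$. If there are none, no evaluation is needed. Otherwise let $k_1$ be the smallest such index. Using $b_k=O(\log\mathcal M(r_k)+k-k_1+1)$ means makes the failure probability at scale $k$ at most $2^{k_1-k}/20$. These probabilities sum to at most $0.1$.

The list needs length at most $\max_k8A^2b_k/r_k^2$. This is $O(A^2\Lambda(\epsilon/8))$, because $(k-k_1+1)/r_k^2\le1/r_{k_1}^2\le\Lambda(\epsilon/8)/\log2$. ∎

For the lower bound, we need a uniformly small utility with a prescribed value. An additive utility is too large on unusual coalitions, which an adaptive learner could seek out. Stopping the sum removes this problem without distorting the value.

**Lemma 2.** *Let $A_L>0$, and let $g$ have mean zero, $\|g\|\le r$ and $\|g\|_\infty\le Lr$. There is a set function $G[g]$, supported on sizes $2,\dots,m$, with distributional value $g$ and $\|G[g]\|_\infty\le4r/A_L$.*

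*Proof.* Fix $s$, and let $X_j=\sum_{l\le j}g(z_l)$ for i.i.d. $z_1,\dots,z_s$. Let $\nu$ be the first $j$ with $|X_j|>2r\sqrt s$, or $s$ if there is none. Then $|X_\nu|\le3r\max(L,\sqrt s)$. Kolmogorov's inequality gives $\mathbb E\nu\ge3s/4$.

Write $X_\nu=\sum_l\mathbb 1_{\nu\ge l}\,g(z_l)$, where the indicator depends only on $z_1,\dots,z_{l-1}$. Given $z_j=z$, every term with $l\ne j$ has mean zero. Thus

$$\mathbb E[X_\nu\mid z_j=z]=\Pr(\nu\ge j)\,g(z).$$

Let $G_s$ be $s/\mathbb E\nu$ times the average of $X_\nu$ over all orderings of the points. It is symmetric and has mean zero. It also satisfies $\mathbb E[G_s\mid z_1=z]=g(z)$ and $|G_s|\le4r\max(L,\sqrt s)$.

On sets of size $s\in\{2,\dots,m\}$, define $G[g]=G_s/(A_L\max(L,\sqrt s))$. Sampled points are almost surely distinct, so (2) gives the value $g$. ∎

**Proof of the lower bound in Theorem 4.** Fix $r\ge3\epsilon$ and $f_1,\dots,f_M\in\mathcal F$, with $M\ge2$ and pairwise distances in $[r,66r]$. Apply Lemma 2 with radius $\max(\|g\|,\epsilon)$ to define

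$$F_1=G[f_1],\qquad F_i=F_1+G[f_i-f_1]\quad(i\ge2).$$

Then $F_i$ has value $f_i$, and

$$\|F_1\|_\infty\le\tfrac18,\qquad\|F_i-F_1\|_\infty\le\min\big(\tfrac14,\,264r/A_L\big).\tag{12}$$

Take a finite partition into cells of small positive measure, fine enough that each $f_i$ is close in norm to its cellwise average. Let $\bar F_i$ be the average of $F_i$ over each type. It still satisfies (12), and its value is the cellwise average of $f_i$.

Choose $i$ uniformly from $[M]$. For each type of size $2,\dots,m$, let $U$ be an independent sign with mean $\bar F_i$, and put $U=0$ on other sizes. Every realization is a deterministic utility bounded by one.

For fixed $z$ and $s\ge2$, distinct types of size $s-1$ remain distinct after adding $z$. Type averaging therefore applies to $\mathbb E_{S\sim\mathcal D^{s-1}}U(S\cup z)$, uniformly in $z$. As the partition is refined, $\|\bar\psi-f_i\|$ tends to zero in probability.

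For a fine enough partition, a successful learner outputs a function within $9\epsilon/8<r/2$ of $f_i$ with probability at least $0.89$. Such an output identifies $i$. By Fano's inequality, the mutual information between $i$ and the transcript is at least

$$0.89\log M-0.35\ge\tfrac13\log M.$$

On the other hand, this information is at most the largest KL divergence of the transcript under some $i$ from the transcript under $i=1$. By (12), a query of a new type contributes at most

$$\frac{(\bar F_i-\bar F_1)^2}{1-\bar F_1^2}\le2\Big(\frac{264r}{A_L}\Big)^2$$

to that divergence, and other queries contribute nothing. A learner making $T$ queries must therefore have $T\ge cA_L^2\log M/r^2$. Taking the supremum over such subsets and over $r\ge3\epsilon$ completes the proof. ∎
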